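# The Number of Distance Evaluations Needed for Robust Consensus Learning in Arbitrary Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized median tolerates any minority of outliers in every metric space. It is often NP-hard to compute, however, and even a single distance evaluation can be expensive. We ask how many evaluations this robustness requires. We prove that exactly $2k-B(k)+1$ evaluations are necessary and sufficient to select, deterministically, a consensus object that tolerates $k$ outliers among $n\ge 2k+1$ objects. Here $B(k)$ is the number of ones in the binary expansion of $k$. Thus the breakdown point of the generalized median is reached with fewer evaluations than there are objects, and not knowing the scale of the inliers costs exactly one evaluation. We also show that $(1+\varepsilon)n$ evaluations give a displacement factor $O_\varepsilon(\log n)$, the best possible order for any linear budget. Finally, we determine the worst-case count for weighted objects and extend the optimal rule to a class of non-metric distance functions, including those for which a single outlier is known to break the generalized median.

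## 1 Introduction

Tolerance of outliers is a main reason for preferring medians to means. This paper studies what that tolerance costs when objects can be accessed only through a distance function.

Let $O=(o_1,\dots,o_n)$ be objects in a space $\mathcal D$ with a metric $\delta$. A *generalized median* (GM) is a minimizer over $\mathcal D$ of
$$\Omega_O(o)=\sum_{i=1}^n\delta(o,o_i).$$
Nienkötter, Vega-Pons and Jiang [1] showed that its breakdown point is at least $\lfloor (n+1)/2\rfloor/n$ in every metric space, extending results for Euclidean spaces [2] and Riemannian manifolds [3]. If $k<n/2$ objects are replaced, and the remaining objects $X$ have GM $\bar x$, their Theorem 3 bounds the displacement of the GM by
$$\frac{4}{n-2k}\,\Omega_X(\bar x). \tag{1}$$
Nothing about the objects is used except their distances. It is therefore natural to ask how many distances one has to look at to obtain the same breakdown point.

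**Example.** For graphs under the edit distance, each evaluation is itself a hard optimization problem. Computing the medoid of 101 graphs in the usual way takes 5050 evaluations. We will see that 98 evaluations suffice to tolerate 50 outliers, and that in arbitrary spaces 97 do not.

Several robust methods are available in arbitrary spaces. Hsu and Sabato [4] select an input object by its median distance to the others, which uses all pairwise distances. Nienkötter, Bian and Jiang [5] recently studied the minimization of distance quantiles over the whole space. The closest earlier work is by Narayanan [6]. If a majority of the objects lies in a ball of unknown radius $r$, he finds such a ball of radius $2Cr$ with $O_C(n^{1+1/C})$ evaluations, for each fixed positive integer $C$. His algorithm for normed spaces contains a halving step that uses one evaluation per pair and loses a factor of three. We build on this step, but it needs $r$ as an input. No such information is available in the definition of the breakdown point.

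Chang [7] determined the order of the best approximation ratio for the medoid that can be reached with linearly many evaluations. An approximation ratio does not give the maximal breakdown point, however. If $k$ outliers coincide far from $n-k$ coinciding inliers, an outlier has ratio $(n-k)/k$, which is close to 1 when $k$ is close to $n/2$.

Exact counts are known for the *majority game*, where objects have one of two colors and can be tested for equality [8], [9], [10]. There the inliers are identical, so the question of scale does not arise. In a metric space, a single large distance does not reveal whether an outlier is involved or the inliers are just widely spread.

Our contributions are the following:

- We determine the exact number of evaluations needed to tolerate $k$ outliers, for all $n$ and $k$. It exceeds the value of the majority game by exactly one.
- We show that $(1+\varepsilon)n$ evaluations give the bound (1) up to a factor $O_\varepsilon(\log n)$. The adversary of [7] shows that this order is optimal.
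- For weighted objects, $n-1$ evaluations always suffice and are necessary for some weights.
- The optimal count also suffices for distance functions with a relaxed triangle inequality, including all powers of metrics.

To our knowledge, the exact cost of a breakdown point has not been studied before. The deterministic methods cited above for unknown scale all use superlinearly many evaluations.

Section 2 introduces the model. Sections 3 and 4 present the exact count and the effect of a larger budget. Sections 5 and 6 treat weights and non-metric distance functions. Each theorem is followed by a proof sketch and an example, and the full proofs are collected in Section 7. Section 8 discusses applicability, and Section 9 concludes.

## 2 Breakdown point of selection rules

A *selection rule* $T$ is a deterministic procedure that repeatedly chooses two indices $i,j$ and learns $\delta(o_i,o_j)$. Each choice may depend on the earlier answers. Finally it names an index, and $T(O)$ denotes the object with that index. The rule has no other access to the objects or the space. We count only its distance evaluations.

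As in [1], robustness means bounded displacement. The rule *tolerates $k$ outliers* if, for every metric space and every $O\in\mathcal D^n$,
$$\sup_Q\ \delta(T(O),T(Q))<\infty, \tag{2}$$
where $Q$ ranges over the inputs that differ from $O$ in at most $k$ positions. Its breakdown point is then at least $(k+1)/n$. Let $E(n,k)$ be the least worst-case number of evaluations of such a rule.

No such rule exists for $n\le 2k$. To see this, split the indices into two parts of size at most $k$ and place the parts at $0$ and $M$ on the real line. Exchanging the two positions preserves all distances. In one of these two corruptions of $(0,\dots,0)$ the rule therefore returns $M$.

We also need a quantitative notion. A pair $(z,r)$ with $z\in\mathcal D$ and $r\ge0$ is a *majority ball* if $\delta(o_i,z)\le r$ for more than $n/2$ indices. A rule has *factor $F$* if $\delta(T(O),z)\le Fr$ for every input and all of its majority balls. Such a rule satisfies (1) up to the factor $F$.

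**Lemma 1.** *Let $T$ have factor $F$. Let $Q$ arise from $O$ by replacing $k<n/2$ objects, and let $X$ be the remaining objects. Then for every $x\in\mathcal D$,*
$$\delta(T(O),T(Q))\le F\cdot\frac{4}{n-2k}\,\Omega_X(x).$$
*In particular, $T$ tolerates $\lfloor (n-1)/2\rfloor$ outliers.*

Indeed, let $r$ be the $(\lfloor n/2\rfloor+1)$-th smallest distance from $x$ to the objects of $X$. At least $n-k-\lfloor n/2\rfloor\ge (n-2k)/2$ of these distances are at least $r$, so $r\le 2\Omega_X(x)/(n-2k)$. The pair $(x,r)$ is a majority ball of both $O$ and $Q$. Hence both outputs lie within $Fr$ of $x$.

## 3 Exact number of distance evaluations

Let $B(k)$ denote the number of ones in the binary expansion of $k$.

**Theorem 1.** *For all $k\ge1$ and $n\ge 2k+1$,*
$$E(n,k)=2k-B(k)+1.$$
*The lower bound already holds for the nonnegative integers with $\delta(x,y)=|x-y|$. For $n=2k+1$, the count is attained by a rule with factor $5\cdot3^{\lfloor\log_2 n\rfloor}\le 5n^{\log_2 3}$.*

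The rule uses only the first $2k+1$ objects, so we describe it for $n=2k+1$. Put $t=\lfloor\log_2 n\rfloor$.

**Tournament.** We build lists $L_0,\dots,L_t$. An *entry* $b$ consists of an input object, a radius $\rho(b)$, and another input object called its *rival*. Distances to an entry refer to its object. The list $L_0$ contains all objects, each with radius $0$ and with itself as rival.

To obtain $L_{j+1}$, match the first entry of $L_j$ with the second, the third with the fourth, and so on. An unmatched last entry does not advance. For a match $(b,b')$, with $b$ first, evaluate $d=\delta(b,b')$. Call the match *close* if $d\le2\rho(b')$ and *distant* otherwise. It produces a *parent* entry $p$ with the object of $b$ and the radius
$$\rho(p)=\max\{3\rho(b'),\ \tfrac32 d\}. \tag{3}$$
After a close match, $p$ keeps the rival of $b$. After a distant match, its rival is the object of $b'$. The list $L_{j+1}$ consists of the parents sorted by nondecreasing radius, with ties kept in the order of the matches.

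**Final decision.** The list $L_t$ has a single entry. Let $u$ be its object and $u'$ its rival. The distance $D=\delta(u,u')$ is already known. If $D=0$, return $u$.

Otherwise put $s=D/(4\cdot 3^t)$. Take the largest $j$ for which $L_j$ has an odd number of entries of radius at most $3^js$, and let $c$ be the last of these entries. Evaluate $\delta(c,u)$. Return $u$ if this distance is less than $D/2$, and return $u'$ otherwise.

*Proof sketch.* Sorting by radius lets one tournament play the majority game at all scales simultaneously. At any scale, at most one match per round joins an entry below that scale to an entry above it, and a parity argument absorbs this match. It follows that every majority ball is near $u$ or $u'$. Their distance $D$ then supplies the missing scale, and one more evaluation decides between them.

For the lower bound, consider the graph of evaluated pairs. The output must lie in a component with more than $k$ vertices. A rule that uses only as many evaluations as the majority game cannot ensure this for both answers to its last evaluation.

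**Example.** Let $O=(100,0,101,103,1,2,4)$ in $\mathbb R$, so $k=3$. The first round gives $L_1=(1,101,100)$ with radii $1.5$, $3$ and $150$. The second round gives $u=1$, $u'=101$ and $s=100/36$. The numbers of entries with radius at most $3^js$ are $7,2,0$ for $j=0,1,2$. Thus $c=4$, and the fifth evaluation makes the rule return $1$. If the last object is changed to $104$, the first four evaluations stay the same and the rule returns $101$.

If the radius $r>0$ of a majority ball were given, we could put $s=r$ and return $c$ at once. By Lemma 3 below, $c$ lies within $3^tr$ of the center. This takes $2k-B(k)$ evaluations, which are needed even in the majority game. In this sense the unknown scale costs exactly one evaluation.

## 4 Influence of additional evaluations on the displacement

The factor in Theorem 1 is polynomial in $n$. An arbitrarily small proportion of additional evaluations makes it logarithmic.

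**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge3$ and $0<\varepsilon\le1$, some selection rule uses at most $(1+\varepsilon)n$ evaluations and has factor*
$$C\,\varepsilon^{-\log_2 3}\log n.$$
*Conversely, every rule with at most $cn$ evaluations has factor at least $\log_K(3n/4)-1$, where $K=\lceil 8(c+2)\rceil$.*

*Proof sketch.* We stop the tournament when a small multiple of $\varepsilon n$ entries remains. On these entries we repeatedly evaluate the edges of an expander graph and discard the largest radii and longest edges. This produces three candidates, one of which is near the majority ball. The final decision of Section 3 is then applied twice. The lower bound uses Chang's adversary [7].

**Example.** Take $\varepsilon=0.01$. By Lemma 1, a single rule with at most $1.01n$ evaluations has displacement $O(\log n)\cdot\Omega_X(\bar x)/(n-2k)$ for all $k<n/2$. This includes the case in which the inliers outnumber the outliers by only one.

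## 5 Robust selection of weighted objects

Now let the objects have known positive weights with sum $W$. The weighted GM has bounded displacement whenever the replaced objects have total weight less than $W/2$ [1, Theorem 6]. We call a selection rule *robust for these weights* if (2) holds for all such replacements.

**Theorem 3.** *For all positive weights there is a robust selection rule with $n-1$ evaluations. Its output lies within $3^{\lceil\log_2 n\rceil}r$ of the center of every ball of radius $r$ that carries weight more than $W/2$. For $n\ge3$ and the weights $(n-2,1,\dots,1)$, every robust rule needs $n-1$ evaluations in the worst case.*

*Proof sketch.* For a known radius, one adds the weights of nearby representatives and subtracts those of distant ones [6]. We do this for all radii at once by storing a nondecreasing function of the radius. Its monotonicity allows the same representative to serve at every scale.

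**Example.** Seven objects of equal weight need five evaluations by Theorem 1. With the weights $(5,1,1,1,1,1,1)$ they need six.

## 6 Extension to non-metric distance functions

Let $\delta\ge0$ be symmetric with $\delta(x,x)=0$. Instead of the triangle inequality, assume that for a known constant $\kappa\ge1$,
$$\delta(x,y)\le\kappa\max\{\delta(x,z),\delta(z,y)\}\quad\text{for all }x,y,z. \tag{4}$$

**Theorem 4.** *Let $n=2k+1\ge3$. For distance functions satisfying (4), there is a selection rule with at most $2k-B(k)+1$ evaluations and factor $2\kappa^{2\lfloor\log_2n\rfloor+3}$. It tolerates $k$ outliers.*

For $\kappa\ge2$ this class contains all metrics, so the count is optimal.

*Proof sketch.* The analysis of the tournament uses the triangle inequality only through a few properties of a single match. They remain true after a change of constants.

**Example.** The $p$-th power of a metric satisfies (4) with $\kappa=2^p$. For the squared Euclidean distance, the GM is the arithmetic mean and one outlier breaks it; see [1, Section 9] for more general spaces. The cost of robust selection is nevertheless the same as for a metric.

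## 7 Proofs of the theorems

### 7.1 Properties of the tournament

Let $n$ be odd. Fix a majority ball $(z,r)$ and put $R_j=3^jr$. An entry $b$ of $L_j$ is *small* if $\rho(b)\le R_j$, and *large* otherwise. The small entries form an initial segment of $L_j$. The entry is *near* if
$$\delta(b,z)\le\max\{\rho(b),R_j\}.$$
Its *vote* is
$$v(b)=\begin{cases}+1&\text{if $b$ is near and small},\\ 0&\text{if $b$ is near and large},\\ -1&\text{if $b$ is not near}.\end{cases}$$
An entry with vote $+1$ lies within $R_j$ of $z$. Votes are used only in the analysis.

Consider a match $(b,b')$ in $L_j$ with distance $d$ and parent $p$. Recall that $\rho(b)\le\rho(b')$. The following properties hold.

- **(P1)** *We have $\rho(p)\ge3\rho(b')$, with equality for a close match.* This is immediate from (3). Hence $p$ is large if $b'$ is large. Also, the match is distant if $b'$ is small and $p$ is large.
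- **(P2)** *If $b$ or $b'$ is near, then $p$ is near.* Put $M=\max\{\rho(p),R_{j+1}\}$. Then $\delta(b,z)\le d+\max\{\rho(b'),R_j\}\le\frac23M+\frac13M$.
- **(P3)** *If $v(b)=v(b')=+1$, then $v(p)=+1$.* Here $d\le2R_j$, so $\rho(p)\le R_{j+1}$, and (P2) applies.
- **(P4)** *If both entries are near and $b'$ is large, the match is close.* Both lie within $\rho(b')$ of $z$.

Call an entry of $L_j$ *useful* if its object or its rival lies within $R_j$ of $z$. Let $V_j$ be the sum of the votes in $L_j$.

**Lemma 2.** *For $0\le j\le t$ we have $V_j\ge0$. If $V_j=0$ and $L_j$ contains entries with vote $0$, the first of them is useful.*

*Proof.* The *type* of a match is $(v(b),v(b'))$, and its *excess* is $e=v(b)+v(b')-2v(p)$. Sorting excludes the type $(0,+1)$. By (P1)–(P3), the remaining possibilities are as follows.

| Type | $v(p)$ | $e$ |
|---|---|---|
| $(+1,+1)$ | $+1$ | $0$ |
| $(+1,0)$ | $0$ | $+1$ |
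| $(0,0)$ | $0$ | $0$ |
| $(0,-1)$ or $(-1,0)$ | $0$ | $-1$ |
| $(+1,-1)$ or $(-1,+1)$ | $0$ or $+1$ | $0$ or $-2$ |
| $(-1,-1)$ | any | $-2-2v(p)\le0$ |

Let $\lambda$ be the vote of the unmatched entry, or $0$ if there is none. Then
$$V_j-2V_{j+1}=\lambda+\sum_{\text{matches}}e. \tag{5}$$
A positive term on the right comes from a match of type $(+1,0)$ or from an unmatched entry with vote $+1$. Either one involves the last small entry of $L_j$. So at most one term is positive, and it equals $1$. Thus $V_{j+1}\ge(V_j-1)/2$. Since $V_0\ge1$ and the sums are integers, all $V_j$ are nonnegative.

We prove the second claim by induction. It is vacuous for $j=0$. Suppose $V_{j+1}=0$, and let $p$ be the first entry of $L_{j+1}$ with vote $0$. Let $(b,b')$ be its match. We first observe:

$(*)$ *No earlier match in $L_j$ has type $(+1,0)$ or $(0,0)$.*

Such a match would be close by (P4). Its parent would have vote $0$ and, by (P1), radius at most $3\rho(b')\le\rho(p)$. Since ties are kept in the order of the matches, that parent would precede $p$.

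Now consider the type of $(b,b')$.

- If $v(b)=+1$, the object of $p$ lies within $R_j$ of $z$, so $p$ is useful.
- If the type is $(-1,+1)$, then $b'$ is small and $p$ is large. The match is distant by (P1), so the rival of $p$ is $b'$. Again $p$ is useful.
- The type $(-1,-1)$ would have excess $-2$. Then (5) would give $V_j\le-1$, which is impossible.

The remaining types are $(0,0)$, $(0,-1)$ and $(-1,0)$. In each of them $b'$ is large, and hence so are all later entries. Together with $(*)$, this shows that no term on the right of (5) is positive. As $V_j\ge0$ and $V_{j+1}=0$, all terms vanish and $V_j=0$.

In particular, no match has type $(0,-1)$ or $(-1,0)$. So $(b,b')$ has type $(0,0)$, and by $(*)$, $b$ is the first entry of $L_j$ with vote $0$. By induction $b$ is useful. The match is close by (P4), so $p$ has the same object and rival as $b$. ∎

The next construction uses no further evaluations. For $s>0$, let $m_i$ be the number of entries of $L_i$ with radius at most $3^is$. If $m_i>0$, let $c_i$ be the last of them.

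The *jury* $J_j(s)$ consists of these $m_j$ entries of $L_j$. If $m_j$ is even, we add $c_i$ for the largest $i<j$ with $m_i$ odd. Such an $i$ exists because $m_0=n$. The jury has odd size at most $|L_j|+1$. For $j=t$, its only member is the entry $c$ of Section 3.

**Lemma 3.** *If $(z,s)$ is a majority ball, more than half of the members of $J_j(s)$ lie within $3^js$ of $z$.*

*Proof.* Use the votes for $(z,s)$. Let $A_i$ be the sum of the votes of the small entries of $L_i$. Each of these votes is $\pm1$.

The small entries fill $\lfloor m_i/2\rfloor$ matches, with $c_i$ left over if $m_i$ is odd. By (P1), every small parent comes from one of these matches. If such a match has a small parent, its vote sum is at most $2v(p)$ by the table. If it has a large parent, its vote sum is at most $0$ by (P3). Therefore
$$A_i\le\begin{cases}2A_{i+1}+v(c_i)&\text{if $m_i$ is odd},\\ 2A_{i+1}&\text{if $m_i$ is even}.\end{cases} \tag{6}$$
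As before, $A_0\ge1$ and integrality give $A_i\ge0$ for all $i$.

Note that $A_j\equiv m_j\pmod 2$. If $m_j$ is odd, then $A_j\ge1$ and the claim holds. If $m_j$ is even and $A_j\ge2$, one added member cannot overturn the majority.

Finally let $A_j=0$, and let $c_i$ be the added member. The numbers $m_{i+1},\dots,m_j$ are even, so (6) gives $A_{i+1}\le0$. It then gives $0\le A_i\le v(c_i)$. Thus $v(c_i)=+1$, and the added member breaks the tie correctly. ∎

**Lemma 4.** *Suppose $L_0,\dots,L_j$ have been built, and let $F\ge3^j$. Let $u,u'$ be input objects whose distance $D$ is known. With at most $|L_j|+1$ evaluations, and at most one if $j=t$, one of them can be chosen with the following property. For every majority ball $(z,r)$ such that $u$ or $u'$ lies within $Fr$ of $z$, the chosen object lies within $5Fr$ of $z$.*

*Proof.* If $D=0$, choose $u$. Otherwise put $s=D/(4F)$. Choose $u$ if more than half of the members $c$ of $J_j(s)$ satisfy $\delta(c,u)<D/2$, and choose $u'$ otherwise.

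If $r\ge s$, then $D\le4Fr$ and both objects lie within $5Fr$ of $z$.

If $r<s$, then $(z,s)$ is also a majority ball. By Lemma 3, more than half of the jury lies within $D/4$ of $z$. One of the two objects lies within $Fr<D/4$ of $z$. These jury members have distance less than $D/2$ from that object, and hence more than $D/2$ from the other. So that object is chosen. ∎

### 7.2 Proof of Theorem 1

**Upper bound.** Let $n=2k+1$ and fix a majority ball $(z,r)$. By Lemma 2, the single entry of $L_t$ has vote $+1$ or $0$, and in both cases it is useful. The final decision is that of Lemma 4 with $j=t$ and $F=3^t$. So the rule has factor $5\cdot3^t$, and it tolerates $k$ outliers by Lemma 1. The number of evaluations is at most
$$1+\sum_{j=1}^t\lfloor n/2^j\rfloor=1+n-B(n)=2k-B(k)+1.$$
For larger $n$, apply this rule to the first $2k+1$ objects.

**Lower bound.** Call a coloring of the $n\ge2k+1$ indices with two colors *admissible* if one color occurs at most $k$ times. We use the following theorem of Britnell and Wildon [10, Theorem 1]. The case $n=2k+1$ is due to Saks and Werman [8].

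> Any adaptive strategy that tests pairs of indices for equal color, and names an index of the majority color for every admissible coloring, needs $f=2k-B(k)$ tests in the worst case.

Suppose that $T$ tolerates $k$ outliers on the nonnegative integers and uses at most $f$ evaluations. The *evaluation graph* of a run has the indices as vertices and the evaluated pairs as edges. We make two observations.

**(a)** *For a sufficiently large integer $M$, the rule names a majority index on every admissible input in $\{0,M\}^n$.* If at most $k$ objects are at $M$, this follows from (2) for $O=(0,\dots,0)$. The other case follows because exchanging $0$ and $M$ preserves all distances.

**(b)** *On every input, the component of the output in the evaluation graph has at least $k+1$ vertices.* Otherwise, add an arbitrarily large integer to all objects of this component. At most $k$ objects change, and every evaluation gives the same answer. The same index is returned, contradicting (2).

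From now on we consider admissible inputs in $\{0,M\}^n$. Call a partial run *settled* if some index is in the majority for all admissible colorings consistent with its answers. By (a), every complete run is settled, with its output as such an index. By the quoted theorem, some run is still unsettled after $f-1$ evaluations. It then makes exactly one more evaluation.

Consider the graph just before this last evaluation. The answers divide each component into two sides of opposite colors, one of which may be empty. Let their sizes be $\alpha_i\ge\beta_i$, and put
$$g_i=\alpha_i-\beta_i,\qquad a=k-\sum_i\beta_i\ge0.$$
A consistent admissible coloring selects one side of each component for the minority, with total size at most $k$. Hence component $i$ contains an index that is always in the majority if and only if $g_i>a$. Since the run is unsettled, $g_i\le a$ for all $i$.

An evaluation inside a component gives no information. So the last evaluation joins two components, say with $g_1\ge g_2$. It has two possible answers.

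- One answer gives their larger sides the same color. Then $a$ is unchanged, and all other components still have $g_i\le a$. The output must lie **in** the joined component.
- The other answer gives their larger sides opposite colors. Then $a$ becomes $a-g_2\ge0$, and the joined component has difference $g_1-g_2\le a-g_2$. The output must lie **outside** the joined component.

Both answers occur for admissible inputs, since the new value of $a$ is nonnegative. Both lead to the same evaluation graph. By (b), this graph has two different components with at least $k+1$ vertices each. It therefore has at least $2k$ edges. This contradicts $f=2k-B(k)<2k$. ∎

### 7.3 Proof of Theorem 2

We use the existence of bounded-degree expanders [11] in the following form. There are constants $\Delta$ and $0<h\le1$ and, for every $m$, a graph $G_m$ on $m$ vertices with degrees at most $\Delta$, such that every vertex set $U$ with $|U|\le3m/4$ has at least $h|U|$ neighbors outside $U$. Put $\eta=h/8$. The next lemma is a standard fault-tolerance property of expanders; compare [12].

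**Lemma 5.** *Let $\ell$ be an integer with $(1+h/2)^\ell>m$. If a set $Z$ of fewer than $\eta m$ vertices is deleted from $G_m$, the remaining graph has a ball of radius $\ell$ with more than $m/2$ vertices.*

*Proof.* Suppose not. In the remaining graph, grow a ball around any vertex until the next layer has fewer than $h/2$ times as many vertices as the ball. This happens before radius $\ell$, so the ball has at most $m/2$ vertices. Remove the ball and repeat until the union $U$ of the removed balls first has size at least $m/4$. Then $|U|\le3m/4$.

Every outside neighbor of $U$ in $G_m$ lies in $Z$ or in one of the layers at which the growth stopped. There are thus fewer than $\eta m+h|U|/2\le h|U|$ such neighbors, a contradiction. ∎

We may assume that $n$ is odd. If it is even, deleting the last object preserves every majority ball.

**The rule.** Run the tournament up to a level $j\le t$ to be chosen below, and let $N=|L_j|$. Let $\ell$ be the least positive integer with $(1+h/2)^\ell>N$, and put $\Lambda=2\ell+1$. Starting with $S_1=L_j$, proceed in stages until no entries remain.

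In stage $i$, place $G_{|S_i|}$ on $S_i$ and evaluate all its edges. An *item* is either an entry $b$, with value $\rho(b)$, or an edge $\{b,b'\}$, with value $\delta(b,b')/2$. Repeatedly take an item of largest value among those whose entries are all still present, and delete its entries. In case of a tie, single entries take priority over edges. Stop as soon as at least $\eta|S_i|$ entries have been deleted. The remaining entries form $S_{i+1}$.

Let $\tau_i$ be the value of the last item deleted in stage $i$. Just before that deletion, all remaining radii are at most $\tau_i$, and all remaining edges have length at most $2\tau_i$. Lemma 5 provides an entry $x_i$ such that
$$\rho(b)\le\tau_i\ \text{ and }\ \delta(x_i,b)\le2\ell\tau_i\quad\text{for more than half of all }b\in S_i. \tag{7}$$

Next evaluate all distances between the $x_i$. In the manner of Lepski's method [13], call stage $i$ *accepted* if $\delta(x_i,x_{i'})\le2\Lambda\tau_{i'}$ for all $i'<i$. Let $x^*$ be the entry $x_i$ of the last accepted stage.

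If an edge was ever deleted as an item, let $u,u'$ be the ends of the first such edge. Otherwise let them be the object and the rival of the first entry of $L_j$. Apply Lemma 4 to $u,u'$ with $F=3^j$, and call the result $y$. Evaluate $\delta(y,x^*)$, apply Lemma 4 to $y,x^*$ with $F=3\Lambda\cdot3^j$, and return the result.

**Its factor.** Fix a majority ball $(z,r)$, use its votes on $L_j$, and put $R=3^jr$.

Every deleted item of value greater than $R$ has vote sum at most $0$. For a single entry this holds because the entry is large. For an edge, the priority rule gives $\delta(b,b')/2>\max\{\rho(b),\rho(b'),R\}$. So its ends cannot both be near, and one of them has vote $-1$. Also, the values of the deleted items are nonincreasing within a stage.

*Case 1: Some stage has $\tau_i\le R$.* Let $i_0$ be the first such stage. All items deleted in earlier stages have value greater than $R$. Since $V_j\ge0$, each $S_i$ with $i\le i_0$ has a nonnegative vote sum. At least half of its entries are therefore near, and one of these satisfies the inequalities in (7). Hence
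$$\delta(x_i,z)\le\Lambda\max\{\tau_i,R\}\qquad(i\le i_0).$$
As $\tau_i>R$ for $i<i_0$, stage $i_0$ is accepted. Thus $\delta(x^*,x_{i_0})\le2\Lambda\tau_{i_0}$, and $\delta(x^*,z)\le3\Lambda R$.

*Case 2: All stages have $\tau_i>R$.* The deleted items partition $L_j$, and each has vote sum at most $0$. Since $V_j\ge0$, each has vote sum exactly $0$. A deleted edge then has an end with vote $+1$. If no edge was deleted, all votes are $0$, and the first entry of $L_j$ is useful by Lemma 2. In both situations $u$ or $u'$ lies within $R$ of $z$. So $\delta(y,z)\le5R\le3\Lambda R$.

In either case, Lemma 4 places the output within $15\Lambda\cdot3^jr$ of $z$.

**Its cost.** The tournament uses fewer than $n$ evaluations. Since $|S_{i+1}|\le(1-\eta)|S_i|$, the expanders have $O(N)$ edges in total, and there are $O(\log 2N)$ stages. The distances between the $x_i$ and the two applications of Lemma 4 also cost $O(N)$. The total is at most $n+C_0n/2^j$ for an absolute constant $C_0\ge1$.

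Choose the least $j$ with $2^j\ge C_0/\varepsilon$. Then $3^j=O(\varepsilon^{-\log_23})$ and $\Lambda=O(\log n)$, as required. If this $j$ exceeds $t$, the rule of Theorem 1 already has the claimed cost and factor.

**Lower bound.** We use the adversary of Chang [7]; an earlier version of it was applied to majority balls in [6]. Start with the complete graph on the indices and *freeze* the edges of a Hamiltonian path. Answer each evaluation by the current graph distance, and freeze the edges of one shortest path that realizes it. When a vertex has $K$ frozen edges, call it *closed* and delete its unfrozen edges. After the rule returns $x$, process all pairs containing $x$ in the same way.

Frozen edges are never deleted, and deletions never shorten distances. So all answers agree with the metric of the final graph.

The vertices that are not closed form a clique containing all unfrozen edges. A shortest path has at most two vertices in this clique, so each step freezes at most one new edge. Consequently, no vertex has more than $K$ frozen edges, and at most $(c+2)n$ edges are frozen. At most $2(c+2)n/K\le n/4$ vertices are closed.

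Each of the other vertices is the center of a majority ball of radius $1$. If the rule has factor $F$, at least $3n/4$ vertices therefore lie within $F$ of $x$. All distances from $x$ are realized by frozen paths, so there are at most $K^{F+1}$ such vertices. This gives $F\ge\log_K(3n/4)-1$. ∎

### 7.4 Proof of Theorem 3

**Upper bound.** For a set $I$ of indices, let $\sigma_I(z,r)$ be the weight of its objects within $r$ of $z$, minus the weight of its other objects. This is nondecreasing in $r$.

A *summary of height $j$* for $I$ consists of an object $x$ with index in $I$ and a nondecreasing function $g:[0,\infty)\to[0,\infty)$ with finitely many values, such that for all $z$ and $r$,
$$\sigma_I(z,r)\le g(r),\qquad\text{and}\qquad\sigma_I(z,r)\le-g(r)\ \text{ if }\delta(x,z)>3^jr. \tag{8}$$
A single object, with $g$ constantly equal to its weight, is a summary of height $0$. A summary of height $j$ is also one of height $j+1$.

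Let $(x,g)$ and $(x',g')$ be summaries of height $j$ for disjoint sets $I$ and $I'$. Evaluate $d=\delta(x,x')$ and put $s=d/(2\cdot3^j)$. If $s>0$, name the two sets so that the left limits satisfy $g(s-)\ge g'(s-)=:\beta$. Define
$$\tilde g(r)=\begin{cases}g(r)+g'(r)&\text{if }r\ge s,\\ \max\{g(r)-\beta,0\}&\text{if }r<s.\end{cases}$$
This function is nonnegative, nondecreasing and has finitely many values. We show that $(x,\tilde g)$ satisfies (8) at height $j+1$. Write $\sigma=\sigma_{I\cup I'}(z,r)$.

Let $r\ge s$. Clearly $\sigma\le\tilde g(r)$. If $\delta(x,z)>3^{j+1}r$, then $\delta(x',z)>3^{j+1}r-d\ge3^jr$, and so $\sigma\le-\tilde g(r)$.

Let $r<s$. Choose $r'\in[r,s)$ at which both functions equal their left limits at $s$. Since $d>2\cdot3^jr'$, one of $x,x'$ is farther than $3^jr'$ from $z$.

- If it is $x$, then $\sigma\le\sigma_{I\cup I'}(z,r')\le-(g(r')-\beta)\le-\tilde g(r)$. This gives both inequalities.
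- If it is $x'$, then $\sigma_{I'}(z,r)\le\sigma_{I'}(z,r')\le-\beta$, so $\sigma\le g(r)-\beta\le\tilde g(r)$. If also $\delta(x,z)>3^{j+1}r$, then $\sigma\le-g(r)-\beta\le-\tilde g(r)$.

Merging along a balanced binary tree takes $n-1$ evaluations and gives a summary $(x,g)$ of height $\lceil\log_2n\rceil$ for all indices. Return $x$. A ball carrying weight more than $W/2$ has $\sigma>0$, so (8) gives the claimed distance bound. Robustness follows by applying this bound to $Q$, with center $T(O)$ and radius $\max_{i,j}\delta(o_i,o_j)$.

**Lower bound.** Call the first object *heavy* and the others *light*. Here $W=2n-3$. Suppose a robust rule uses at most $n-2$ evaluations. The arguments for (a) and (b) in Section 7.2 give two facts. For large $M$, the output on $\{0,M\}^n$ always lies at the position of larger total weight. Moreover, its component in the evaluation graph has weight at least $n-1$.

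Put the heavy object at $M$ and all light objects at $0$. The output is light, and the evaluation graph is disconnected. Suppose the component of the output contains the heavy object. Moving another component to $M$ then preserves all answers and gives $M$ the larger weight, a contradiction.

So the component of the output consists of all $n-1$ light objects, and the $n-2$ evaluations form a spanning tree on them. The last evaluation joins two subtrees. Move one of these subtrees to $M$. Only the last answer changes, so the rule evaluates the same pairs and must then stop. It never examines the heavy object, whose position, $0$ or $M$, now decides which position has the larger weight. The output is wrong for one of these two inputs. ∎

### 7.5 Proof of Theorem 4

Call a match close if $d\le\kappa\rho(b')$, and replace (3) by
$$\rho(p)=\max\{\kappa^2\rho(b'),\ \kappa d\}.$$
Replace $3^j$ by $\kappa^{2j}$ in the definitions of $R_j$ and of the jury. Then (P1) holds with $\kappa^2$ in place of $3$. Property (P2) follows from
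$$\delta(b,z)\le\kappa\max\{d,\rho(b'),R_j\}\le\max\{\rho(p),R_{j+1}\}.$$
By (4), we have $d\le\kappa R_j$ in the situation of (P3), and $d\le\kappa\rho(b')$ in that of (P4). So these properties hold as well. The proofs of Lemmas 2 and 3 use distances only through (P1)–(P4), and thus remain valid.

Let $u,u'$ be the object and the rival of the final entry, and put $D=\delta(u,u')$ and $F=\kappa^{2t}$. If $D=0$, return $u$. Otherwise put $s=D/(2\kappa^2F)$ and let $c$ be the member of $J_t(s)$. Return $u$ if $\delta(c,u)<D/\kappa$, and return $u'$ otherwise.

Fix a majority ball $(z,r)$. By Lemma 2, one of $u,u'$ lies within $Fr$ of $z$. If $D\le2\kappa^2Fr$, then by (4) both lie within $2\kappa^3Fr$ of $z$.

Otherwise $r<s$. Then $c$ and the object within $Fr$ of $z$ both lie within $Fs$ of $z$. Their distance is at most $\kappa Fs<D/\kappa$. By (4), the other object has distance at least $D/\kappa$ from $c$. So the object within $Fr$ of $z$ is returned.

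This proves the factor. Tolerance of $k$ outliers follows by applying it to $Q$, with center $T(O)$ and radius $\max_{i,j}\delta(o_i,o_j)$. ∎

## 8 Applicability of the results

The following table shows the cost of the maximal breakdown point. The sizes 21 and 101 are those used in the experiments of [1].

| Objects $n$ | Outliers $k$ | All pairs | $E(n,k)$ |
|---|---|---|---|
| 21 | 10 | 210 | 19 |
| 101 | 50 | 5050 | 98 |
| 1023 | 511 | 522753 | 1014 |

The rule of Theorem 1 needs no scale parameter and no random choices. Apart from the evaluations, it takes $O(n\log n)$ operations for sorting. Its lower bound applies to every space that contains an isometric copy of the nonnegative integers. Strings under the unit-cost edit distance are one example, through the strings that repeat a single letter.

If a rule has factor $F$, its output is the center of a majority ball whose radius is at most $F+1$ times that of any other majority ball. Theorem 2 therefore gives an $O_\varepsilon(\log n)$-approximation for the majority case of the clustering problem in [6], with $(1+\varepsilon)n$ evaluations. The rules can also supply deterministic starting points for iterative methods such as those of [5], which use random sampling for this purpose.

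The worst-case factors are much larger than the factor 3 obtainable from all pairwise distances [4]. The rules are thus most relevant when distances are expensive and outliers may be very far away. In bounded spaces the breakdown point is uninformative, although the displacement bounds remain valid.

## 9 Conclusion

We determined the number of distance evaluations required for the robustness of the generalized median. Tolerating $k$ outliers costs exactly $2k-B(k)+1$ evaluations, both for metrics and under a relaxed triangle inequality. Arbitrary weights raise the worst-case cost to $n-1$. With $(1+\varepsilon)n$ evaluations, the displacement bound of the generalized median is recovered up to a logarithmic factor, and no linear budget gives a majority-ball factor of smaller order.

The best factor at the exact minimum budget remains open. For $n=2k+1$, our results place it between $\Omega(\log n)$ and $O(n^{\log_23})$. It would also be interesting to know whether the count decreases when a rule may construct new objects, such as weighted means, and evaluate distances to them.
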